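# Near-Optimal Closed-loop Active Learning for LMI-based Data-driven Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in a closed loop cannot choose its data and must decide on arrival which samples to keep. We study this decision for a linear system with measured state and a known bound $\delta$ on the squared norm of the disturbance. Data are called informative when the S-procedure linear matrix inequality (LMI) of a given convex design problem is feasible. We assume a full-rank initial dataset and a finite ratio $\kappa$ between the excitation of the later and the initial data.

For samples of dimension $n$, we give a rule that selects $O(n\varepsilon^{-2}\ln(2\kappa/\varepsilon))$ samples over an infinite horizon, under arbitrary inputs and admissible disturbances. Either the selected data become informative, or the whole future after the last selection is uninformative at the bound $(1+\varepsilon)\delta$. For stabilization with as many inputs as states, a margin $\Gamma\ge2$ in place of $1+\varepsilon$, and $\kappa\ge(16\Gamma)^2$, the minimax number of deterministic selections is $\Theta(n\ln\kappa/\ln\Gamma)$. In sufficiently high dimension, order $n/\varepsilon^{2}$ selections are also necessary.

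If $k$ disjoint time windows are each informative at the bound $\Gamma\delta$, with $\Gamma\ge12$, the rule succeeds once $k\Gamma\gtrsim n\ln\kappa$. Conversely, suppose that $\kappa\ge n^8$ and that $k$ and $\Gamma\ln(nm)$ are at most a small multiple of $n$. Then, in the worst case, no learner with memory $m$ outputs a stabilizing gain with probability above $0.51$ unless $k\Gamma\gtrsim n\ln\kappa/\ln(nm)$.

## I. Introduction

Many robust controllers can be computed from noisy measurements by solving an LMI [1], [2]. When the disturbance is bounded at each instant, the LMI has one multiplier per sample [2]. A running plant produces samples indefinitely, so most of them must be discarded. It is therefore natural to ask how many samples must be kept, and what is lost in robustness and learning time by discarding the rest.

Feng, Shi, Shi, and Zheng [3] posed this question for data-driven predictive control. They design open-loop inputs that shrink an ellipsoid of admissible systems. In closed loop, they discard a sample when it is implied by the current ellipsoid, and they prove that this does not harm their ellipsoid update. The number of selected samples is not bounded, and Example 1 below shows that their criterion can select every sample.

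Selective updating has a long history in set-membership identification [4]. Recently, Li, Shi, and Shi [5] bounded the expected number of samples selected by a polytopic identifier, assuming independent disturbances and persistent excitation. Wang *et al.* [6] design inputs so that the performance certified by an LMI does not decrease. Neither work bounds the number of passively observed samples needed to retain a control certificate under arbitrary bounded disturbances.

A second line of work concerns the compression of point sets. If all data and a certificate are already available, spectral sparsification [7], [8] reduces the certificate to $O(n/\varepsilon^2)$ samples at the price of a factor $1+\varepsilon$ in $\delta$. Spectral spanners [9] and streaming ellipsoidal roundings [10], [11] need no such hindsight, but they lose a factor of order $n$, up to logarithms, in squared norm. Memory is known to limit the speed of learning in other settings [12], [13]. The hardness results for learning to stabilize in [14], [15] concern data that lack the required information. In our setting the information is present in every window, and the difficulty is to retain it.

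Three difficulties have to be addressed. First, the controller and its Lyapunov function are unknown when a sample arrives, so there is no certificate to sparsify. Second, the value of a sample may become apparent only after it has been discarded. Third, lower bounds must be realized by trajectories of a fixed plant with admissible disturbances. Our contributions are as follows.

1. For any convex design specification, a full-rank initial dataset, and a trajectory of finite range $\kappa$, we give a rule whose number of selections is bounded independently of time and linearly in $n$ for fixed $\kappa$. A single inequality bounds its delay at all sufficiently large noise margins simultaneously (Theorem 1). On recurrent trajectories of finite range, it loses only a factor $1+\varepsilon$ in $\delta$ against storing everything (Corollary 2).
2. For stabilization with $n_u=n_x\ge3$, this number is order-optimal among deterministic rules when $\Gamma\ge2$ and $\kappa\ge(16\Gamma)^2$. For small $\varepsilon$, $n_x\ge\varepsilon^{-3}$, and $\kappa\ge4$, order $n_x/\varepsilon^2$ samples are necessary (Theorem 2).
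3. For stabilization with $n_u=2(n_x-1)$, the delay is optimal up to a factor $O(\ln(n_xm))$ among all learners with memory $m$, in the parameter range of Remark 2. The lower bound also covers randomized learners that use no LMI and give no certificate (Theorem 3).

The volume argument behind our rule descends from minimum-volume ellipsoid algorithms [16] and log-determinant projections [17]. The new step is to constrain the ellipsoid so that it certifies infeasibility of the design problem.

Section II gives preliminaries, and Section III states the problems. Section IV presents the selection rule. Sections V and VI prove the lower bounds on samples and on learning time.

*Notation:* For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\succ,\succeq$ denote the definite and semidefinite orders. The Euclidean norm and its induced norm are $\|\cdot\|$. Coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Implied constants are absolute. We write
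$$\psi(s):=s-1-\ln s,\qquad s>0 .$$
This function is convex and nonnegative, and it vanishes only at $s=1$.

## II. Preliminaries

### A. Samples and Admissible Systems

Consider
$$x(t+1)=\mathcal Ax(t)+\mathcal Bu(t)+w(t),\qquad \|w(t)\|^2<\delta, \tag{1}$$
with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. The bound $\delta$ is known and $\Delta_r=[\mathcal A\ \ \mathcal B]$ is unknown. Put $n_h=n_x+n_u$, $n=n_x+n_h$, and
$$h(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad z(t)=\begin{bmatrix}x(t+1)\\-h(t)\end{bmatrix},\qquad J=\operatorname{diag}(I_{n_x},0_{n_h}).$$
A *dataset* $S$ is a finite collection of samples $z$. Its regressors $h$ form the columns of a matrix $H$. A system $\Delta=[A\ \ B]$ is *admissible* for $S$ if $\|[I\ \ \Delta]z\|^2<\delta$ for all $z\in S$.

As in [3], an open-loop stage supplies a dataset $S_0$ from (1) and a nonnegative diagonal weight matrix $\Lambda_0$ with
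$$\operatorname{tr}\Lambda_0=1,\qquad H_0\Lambda_0H_0^\top\succ0 .$$

### B. Specifications and Informativity

**Definition 1.** A *specification* is a nonempty convex set $\mathcal M$ of symmetric $n\times n$ matrices. For $\eta>0$, a dataset $S$ is *$\eta$-informative* for $\mathcal M$ if there exist $M\in\mathcal M$ and $\lambda_z\ge0$ such that
$$M+\sum_{z\in S}\lambda_z\,(zz^\top-\eta J)\succ0. \tag{2}$$

Informativity is preserved when $S$ grows or $\eta$ decreases. For $\eta=\delta$, the sum in (2) is the matrix $-\Xi(H,\dot X,\Lambda)$ of [3], and (2) implies
$$[I\ \ \Delta]\,M\,[I\ \ \Delta]^\top\succ0\quad\text{for every admissible }\Delta. \tag{3}$$
The converse can fail [2]. Throughout this paper, informativity means (2). Two specifications will be used.

*Stabilization.* Let
$$\mathcal M_s=\{\operatorname{diag}(\Pi_{11},-\Pi):\ \Pi\succeq0,\ \Pi_{11}\succ0\},$$
where $\Pi$ is $n_h\times n_h$ and $\Pi_{11}$ is its leading $n_x\times n_x$ block. Set $P=\Pi_{11}$ and $K=\Pi_{21}P^{-1}$. Then $\Pi\succeq\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]P\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]^\top$, so (3) gives $P\succ(A+BK)P(A+BK)^\top$.

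*Guaranteed cost.* Given $Q,R\succ0$ and $c>0$, let $\mathcal M_c$ consist of the matrices $\operatorname{diag}(Y,-\Pi)$ such that, for some $L$,
$$Y\succeq c^{-1}I,\qquad G:=Y-YQY-L^\top RL\succ0,\qquad \Pi\succeq\begin{bmatrix}Y\\L\end{bmatrix}G^{-1}\begin{bmatrix}Y\\L\end{bmatrix}^{\top}.$$
Schur complements show that $\mathcal M_c$ is convex. They also show that, with $P_T=Y^{-1}\preceq cI$ and $K=LP_T$, (3) implies
$$P_T-(A+BK)^\top P_T(A+BK)\succ Q+K^\top RK. \tag{4}$$
This is the strict form of the terminal condition of the predictive controller in [3, Lemma 11].

Infeasibility of (2) is described by the closed convex set
$$\mathcal Z=\{Z\succeq0:\ \langle Z,J\rangle=1,\ \ \langle Z,M\rangle\le0\ \ \forall M\in\mathcal M\}.$$

**Lemma 1.** If some $Z\in\mathcal Z$ satisfies $z^\top Zz\le\eta$ for all $z\in S$, then $S$ is not $\eta$-informative. The converse holds when $S\supseteq S_0$.

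The proof is a standard separation argument and is given in Appendix A.

## III. Problem Formulation

In the closed-loop stage, the learner observes $z(0),z(1),\dots$ without choosing the inputs. A *selection rule* starts from $S_0$ and decides, when each sample arrives, whether to store it. Only stored samples enter (2). The next example shows that discarding only redundant samples does not keep the dataset finite.

**Example 1.** Let $n_x=n_u=1$, $\mathcal A=\cos\omega$, and $\mathcal B=-\sin\omega$, with $\omega/\pi$ irrational. Then $h(t)=(\cos\omega t,\sin\omega t)$ defines a trajectory with $w=0$. Let $S_0$ consist of its first two samples. The regressors are pairwise noncollinear unit vectors. Hence, for $a$ slightly above $\sqrt\delta$, the system $\Delta_r+a\,h(t)^\top$ is admissible for all samples before $t$ and is excluded by $z(t)$. No sample is implied by its predecessors, so the criterion of [3] selects all of them.

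We therefore allow a margin $\Gamma>1$ in the noise bound. We also need a measure of how much the later data can exceed the initial data.

**Definition 2.** A trajectory has *range at most* $\kappa$ if
$$\det(H\Lambda H^\top)\le\kappa^{n_h}\det(H_0\Lambda_0H_0^\top)$$
for every dataset drawn from $S_0$ and the trajectory, and every nonnegative diagonal $\Lambda$ with $\operatorname{tr}\Lambda=1$. A *window* is the set of samples in a finite time interval.

Equivalently, the closed-loop data can reduce the volume bound $\hat\mu$ of [3] by a factor of at most $\kappa^{n_xn_h/2}$. Every bounded trajectory has finite range. Indeed, by the arithmetic-geometric mean inequality, one may take
$$\kappa=\frac{\sup\|h\|^2}{n_h\det(H_0\Lambda_0H_0^\top)^{1/n_h}}, \tag{5}$$
where the supremum includes $S_0$.

**Definition 3.** Fix $\mathcal M$ and $\kappa$. Consider all systems (1), initial datasets, and trajectories of range at most $\kappa$ that contain infinitely many disjoint $\Gamma\delta$-informative windows. A rule is *$\Gamma$-complete* if its stored set becomes $\delta$-informative in every such instance. We write $N^\star(\Gamma,\kappa)$ for the least worst-case number of selections on these instances, over all deterministic $\Gamma$-complete rules.

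**Problem 1.** Find a $\Gamma$-complete rule whose number of selections is bounded independently of time.

**Problem 2.** Determine $N^\star(\Gamma,\kappa)$.

**Problem 3.** A learner that stores everything needs one informative window. Determine how many are needed when memory is limited.

## IV. Closed-loop Active Learning with Finitely Many Samples

This section addresses Problem 1. We enclose the stored samples in an ellipsoid that contains no informative dataset. A new sample is selected only if it lies outside a slightly enlarged copy of that ellipsoid.

### A. The Smallest Uninformative Ellipsoid

Fix $\gamma>1$. For $S\supseteq S_0$, let $\mathcal F(S)$ be the set of symmetric matrices $E$ such that
$$E\succeq Z\ \text{ for some }Z\in\mathcal Z,\qquad \langle E,J\rangle\le\gamma,\qquad z^\top Ez\le\gamma\delta\quad\forall z\in S. \tag{6}$$
By the first condition and Lemma 1, no dataset inside $\{z:z^\top Ez\le\eta\}$ is $\eta$-informative. Define
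$$E_S=\arg\max_{E\in\mathcal F(S)}\det E,\qquad V=n\ln\frac{2\gamma}{\gamma-1}+n_h\ln\kappa+1. \tag{7}$$

In the next two lemmas, $S_0\subseteq S\subseteq S'$ are drawn from $S_0$ and a trajectory of range at most $\kappa$, and neither $S$ nor $S'$ is $\delta$-informative.

**Lemma 2.** The matrix $E_S$ exists, is unique, and is positive definite. Moreover,
$$\ln\det E_{S_0}-\ln\det E_S\le V.$$

*Proof.* For weights $\lambda_z\ge0$ that sum to one, put $\Omega(\lambda)=\delta J+\sum_z\lambda_zzz^\top$. Congruence by $\left[\begin{smallmatrix}I&\Delta_r\\0&I\end{smallmatrix}\right]$ preserves determinants, fixes $J$, and replaces $z$ by $(w,-h)$. If $H\Lambda H^\top\succ0$, a Schur complement therefore gives
$$\det\Omega(\lambda)=\det(H\Lambda H^\top)\det(\delta I+\Upsilon),\qquad 0\preceq\Upsilon\preceq\sum_z\lambda_zww^\top .$$
Since $\operatorname{tr}\Upsilon\le\delta$,
$$\delta^{n_x}\det(H\Lambda H^\top)\le\det\Omega(\lambda)\le \mathrm e\,\delta^{n_x}\det(H\Lambda H^\top). \tag{8}$$
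If $H\Lambda H^\top$ is singular, all three terms vanish. In particular, the matrix $\Omega_0$ given by the weights $\Lambda_0$ is positive definite.

Every $E\in\mathcal F(S_0)$ satisfies $E\succeq0$ and $\langle E,\Omega_0\rangle\le2\gamma\delta$. Thus the pairs $(E,Z)$ in (6) form a compact convex set, and $\mathcal F(S)$ is compact and convex. The arithmetic-geometric mean inequality gives
$$\det E\le(2\gamma\delta/n)^n/\det\Omega_0\qquad\forall E\in\mathcal F(S_0). \tag{9}$$

Next, let $\Omega$ maximize $\det\Omega(\lambda)$ over the weights on $S$. First-order optimality, as in the Kiefer–Wolfowitz theorem [18], gives
$$z^\top\Omega^{-1}z+\delta\langle\Omega^{-1},J\rangle\le n\qquad\forall z\in S .$$
By Lemma 1, some $Z\in\mathcal Z$ satisfies $z^\top Zz\le\delta$ on $S$. It follows that
$$Z+\frac{(\gamma-1)\delta}{n}\,\Omega^{-1}\in\mathcal F(S).$$
This matrix has determinant at least $((\gamma-1)\delta/n)^n/\det\Omega>0$. Hence $E_S$ exists and is positive definite, and it is unique by strict concavity of $\ln\det$.

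Finally, (8) and Definition 2 give $\det\Omega\le\mathrm e\,\kappa^{n_h}\det\Omega_0$. Combining this with (9) and the lower bound on $\det E_S$ proves the claim. ∎

**Lemma 3.** For every nonzero $z\in\mathbb R^n$,
$$\ln\det E_S-\ln\det E_{S'}\ \ge\ \psi\!\left(\frac{z^\top E_{S'}z}{z^\top E_Sz}\right).$$

*Proof.* Since $E_{S'}\in\mathcal F(S')\subseteq\mathcal F(S)$, optimality of $E_S$ gives $\operatorname{tr}(E_S^{-1}E_{S'})\le n$. Let $s_1,\dots,s_n>0$ be the eigenvalues of $E_S^{-1}E_{S'}$. Then
$$\sum_i\psi(s_i)\le-\sum_i\ln s_i=\ln\det E_S-\ln\det E_{S'}.$$
The quotient in the statement lies between $\min_i s_i$ and $\max_i s_i$. As $\psi$ is convex and nonnegative, its value there is at most $\sum_i\psi(s_i)$. ∎

### B. The Selection Rule

**Algorithm 1: Closed-loop selection**

1. Set $S\leftarrow S_0$.
2. If $S$ is $\delta$-informative, return a solution of (2) and stop. Otherwise, compute $E_S$.
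3. Discard arriving samples until one satisfies
$$z^\top E_Sz>\gamma^2\delta. \tag{10}$$
4. Add that sample to $S$ and go to Step 2.

The algorithm uses neither $\kappa$ nor any knowledge of where the informative windows lie.

**Theorem 1.** Let $\mathcal M$ be any specification, and let the trajectory of (1) have range at most $\kappa$. The inputs and disturbances may depend on the decisions of Algorithm 1. Then the following statements hold.

1. The algorithm makes at most $1+V/\psi(1/\gamma)$ selections.
2. Let $W_1,\dots,W_k$ be disjoint windows, and suppose that the algorithm has not stopped after processing them. Let $S_j$ be the stored set at the end of $W_j$. If each $S_j\cup W_j$ is $\Gamma_j\delta$-informative with $\Gamma_j\ge\gamma^2$, then every $W_j$ contains a selection, and
$$\sum_{j=1}^k\psi(\Gamma_j/\gamma^2)\le V. \tag{11}$$
3. If the algorithm never stops, no dataset formed from stored samples and samples arriving after the last selection is $\gamma^2\delta$-informative.

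*Proof.* By Lemmas 2 and 3, $\ln\det E_S$ is nonincreasing in time, and its total decrease is at most $V$.

For the first statement, suppose that $z$ is selected and that $S'=S\cup\{z\}$ is still not $\delta$-informative. By (6) and (10),
$$z^\top E_{S'}z/z^\top E_Sz<1/\gamma .$$
Lemma 3 gives a decrease of at least $\psi(1/\gamma)$. This applies to every selection except one that stops the algorithm.

For the second statement, Lemma 1 and (6) yield $z\in S_j\cup W_j$ with $z^\top E_{S_j}z>\Gamma_j\delta$. By (6), this sample is not in $S_j$. It was therefore discarded during $W_j$, at a time when the stored set $S$ satisfied $z^\top E_Sz\le\gamma^2\delta$. Consequently,
$$z^\top E_{S_j}z/z^\top E_Sz>\Gamma_j/\gamma^2\ge1 .$$
Thus $S\ne S_j$, and by Lemma 3 the decrease during $W_j$ is at least $\psi(\Gamma_j/\gamma^2)$. Summing over the disjoint windows gives (11).

For the third statement, all the samples concerned satisfy $z^\top E_Sz\le\gamma^2\delta$ for the final set $S$. Lemma 1 applies. ∎

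**Corollary 1.** Under the assumptions of Theorem 1, the following statements hold.

1. With $\gamma=\sqrt\Gamma$, Algorithm 1 is $\Gamma$-complete.
2. With $\gamma^3=1+\varepsilon\le2$, it makes $O(n\varepsilon^{-2}\ln(2\kappa/\varepsilon))$ selections. A number of disjoint $(1+\varepsilon)\delta$-informative windows of the same order forces it to stop.
3. With $\gamma=2$, it makes at most $1+6V=O(n\ln(2\kappa))$ selections. For every $\Gamma\ge12$, it stops by the end of any $k$ disjoint $\Gamma\delta$-informative windows with $k\Gamma>16V$.

*Proof.* The first claim follows from statements 1 and 3 of Theorem 1. For the second, $\psi(\gamma)$ and $\psi(1/\gamma)$ are both of order $\varepsilon^2$. For the third, use $\psi(1/2)>1/6$ and $\psi(s)\ge s/4$ for $s\ge3$. ∎

Call a trajectory *recurrent* if each of its samples is a subsequential limit of $z(t)$ as $t\to\infty$. Periodic trajectories are recurrent. By Poincaré recurrence, so is almost every path of a stationary process. For these trajectories, the guarantee extends to samples that have already been discarded.

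**Corollary 2.** Let the trajectory be recurrent and of finite range. If any dataset drawn from $S_0$ and the entire trajectory is $\gamma^2\delta$-informative, then Algorithm 1 stops.

*Proof.* Otherwise, the closed set $\{z:z^\top E_Sz\le\gamma^2\delta\}$ for the final $S$ contains $S_0$ and all sufficiently late samples. By recurrence, it contains every sample. This contradicts Lemma 1. ∎

The rule can also improve a controller that is already running. Suppose that $S_0$ is $\delta$-informative for $\mathcal M_{c_0}$. Run Algorithm 1 successively for the cost levels $c_0/\gamma,\ c_0/\gamma^2,\dots$, starting each run from $S_0$ when the preceding run stops.

**Corollary 3.** If the resulting trajectory has range at most $\kappa$, the total number of selections is at most
$$\big(1+\log_\gamma(c_0/\|Q\|)\big)\big(1+V/\psi(1/\gamma)\big).$$
If $c$ is the last certified level, then no dataset collected after the last selection is $\gamma^2\delta$-informative for $\mathcal M_{c/\gamma}$.

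*Proof.* By (4), every certified level exceeds $\|Q\|$. This bounds the number of runs and shows that the last run never stops. Apply Theorem 1 to each run. ∎

**Remark 1.** Test (10) costs $O(n^2)$ operations, and optimization is needed only initially and at selections. For $\mathcal M_s$, with $Z$ partitioned like $J$,
$$\mathcal Z=\{Z\succeq0:\ \operatorname{tr}Z_{11}=1,\ \ Z_{22}\succeq\operatorname{diag}(Z_{11},0)\},$$
so (7) is a standard determinant maximization problem. If one drops the first two conditions in (6) and uses $h$ in place of $z$, then (10) becomes $h^\top(H\Lambda H^\top)^{-1}h>\gamma n_h$, with determinant-maximizing weights of unit trace. This is the open-loop criterion of [3, Theorem 1] with a margin.

## V. The Necessary Number of Samples

This section addresses Problem 2 for stabilization. In this section and the next, the data are scaled so that $\delta=1$.

### A. Probing Trajectories

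Let $\mathcal A=I$. A *probe* with input $u$ and displacement $d$ consists of two steps. The input $u$ moves the state from $0$ to $d$, and then $-u$ returns it to $0$. The disturbances are $\pm(d-\mathcal Bu)$, and the two samples are $(d,0,-u)$ and $(0,-d,u)$. Any sequence of probes with $\|d-\mathcal Bu\|<1$ is a trajectory of (1).

**Lemma 4.** Let $S$ consist of samples from probes. If $S$ is $\eta$-informative for $\mathcal M_s$, then these probes admit weights $\lambda_i\ge0$ with
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_id_id_i^\top\succ\eta I. \tag{12}$$
The converse holds if $S$ contains both samples of each probe and $H$ has full row rank.

*Proof.* Multiply (2) by $[I\ \ I\ \ 0]$ on the left and by its transpose on the right. The term $M$ vanishes and each sample becomes $\pm d_i$. Normalizing the multipliers gives (12).

Conversely, assign the weights to the second samples, and take $\Pi=\sum_i\lambda_ih_ih_i^\top$ over those samples. The left side of (2) is then $\operatorname{diag}(\sum_i\lambda_id_id_i^\top-\eta I,\,0)$. Add a small $\tau>0$ to every multiplier. The result dominates $\tau(J+\sum_{z\in S}zz^\top)$, which is positive definite because $H$ has full row rank. ∎

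We also need a bound of Alon–Boppana type. Related bounds appear in [7], and their connection with the rate $n/\varepsilon^2$ in experiment design appears in [19]. Appendix B proves the weighted, one-sided form used here.

**Lemma 5.** Let $0<\varepsilon\le1/16$ and $p\ge\varepsilon^{-3}$. Consider a graph on $p$ vertices with nonnegative edge weights that sum to $p/2$. If its Laplacian dominates $(1-\varepsilon)(I-\mathbf 1\mathbf 1^\top/p)$, then it has at least $2^{-12}p/\varepsilon^2$ edges.

### B. Lower Bounds

**Theorem 2.** Let $\mathcal M=\mathcal M_s$ and $n_u=n_x\ge3$.

1. For $\Gamma>1$ and $\kappa\ge(16\Gamma)^2$,
$$N^\star(\Gamma,\kappa)\ge(n_x-1)\left(\left\lfloor\frac{\ln\kappa}{\ln(16\Gamma)}\right\rfloor-1\right).$$
If also $\Gamma\ge2$, then $N^\star(\Gamma,\kappa)=\Theta(n_x\ln\kappa/\ln\Gamma)$.
2. For $0<\varepsilon\le1/16$, $n_x\ge\varepsilon^{-3}$, and $\kappa\ge4$,
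$$N^\star(1+\varepsilon,\kappa)\ge n_x(2^{-12}\varepsilon^{-2}-1).$$

*Proof.* Take $\mathcal A=\mathcal B=I$ and probes with $u=d$, so that $w=0$. Let $S_0$ consist of probes along the columns of an invertible matrix $D_0$, with uniform weights. Then $|\det H_0|=(\det D_0)^2$. By (5), the range is at most
$$2\sup\|d\|^2/|\det D_0|^{2/n_x}. \tag{13}$$

For the first statement, we use the interval-splitting adversary familiar from online learning of thresholds [20]. Index the coordinates by $0,\dots,n_x-1$. Put
$$g=2\sqrt{n_x\Gamma},\qquad\beta=4\sqrt\Gamma,\qquad r=\lfloor\ln\kappa/\ln(16\Gamma)\rfloor-1,$$
and take $D_0=\operatorname{diag}(1/2,g,\dots,g)$.

For each $i\ge1$, maintain an open interval with center $b_i$ and half-width $1/a_i$. Initially, $b_i=0$ and $a_i=g$. We preserve the following invariant: for every $\theta$ in the product of these intervals, every probe with a stored sample satisfies
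$$\big|[\,1\ \ -\theta^\top]\,d\big|<1. \tag{14}$$
The invariant holds for $S_0$. While it holds, Lemma 4 shows that the stored set is not $1$-informative.

A *stage* for coordinate $i$ repeats a cycle consisting of the probes $ge_1,\dots,ge_{n_x-1}$ and
$$d^\pm=\beta a_i\,(b^\pm e_0+e_i),\qquad b^\pm=b_i\pm\frac1{2a_i}.$$
Since $d^+-d^-=\beta e_0$,
$$\tfrac14\big(d^+d^{+\top}+d^-d^{-\top}\big)\succeq\tfrac18\beta^2e_0e_0^\top=2\Gamma e_0e_0^\top .$$
Sharing the remaining weight $1/2$ equally among the other probes gives (12) with $\eta=\Gamma$. The displacements span $\mathbb R^{n_x}$, so $H$ has full row rank. Hence every cycle is $\Gamma$-informative.

The stage ends after the first probe $d^+$ or $d^-$ from which the rule selects a sample. We then replace $(b_i,a_i)$ by $(b^\pm,\beta a_i)$, with the corresponding sign. The new interval lies inside the old one, and (14) is preserved.

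Run $r$ stages for each $i\ge1$, and then repeat the last cycle forever. Throughout, $|b_i|\le1$ and $\|d\|^2\le2g^2(16\Gamma)^r$. By (13) and $n_x\ge3$, the range is at most
$$4(16n_x\Gamma)^{1/n_x}(16\Gamma)^r\le(16\Gamma)^{r+1}\le\kappa .$$
A stage that never ended would therefore contradict $\Gamma$-completeness. Thus the rule makes at least $(n_x-1)r$ selections.

For $\Gamma\ge2$, the matching upper bound follows from Theorem 1 with $\gamma=\sqrt\Gamma$. In this case $V=O(n_x\ln\kappa)$ and $\psi(1/\gamma)=\Theta(\ln\Gamma)$.

For the second statement, let $\Gamma=1+\varepsilon$ and $p=n_x+1$. Identify $\mathbb R^{n_x}$ isometrically with $\mathbf 1^\perp\subset\mathbb R^p$. The trajectory cycles through the probes
$$d_{ij}=\sqrt{\Gamma p/2}\,(e_i-e_j),\qquad 1\le i<j\le p .$$
Uniform weights give $\sum\lambda_{ij}d_{ij}d_{ij}^\top=\frac{\Gamma p}{p-1}I$ on $\mathbf 1^\perp$, so each cycle is $\Gamma$-informative. Let $D_0$ have the columns $d_{ip}$. Then $(\det D_0)^2=p(\Gamma p/2)^{n_x}$, and (13) is at most $4$.

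The stored set of a complete rule eventually satisfies (12) with $\eta=1$. The edge weights $p\lambda_{ij}/2$ then satisfy the hypothesis of Lemma 5, since $1/\Gamma\ge1-\varepsilon$. At least $2^{-12}p/\varepsilon^2$ distinct probes are therefore represented, and only $n_x$ of them come from $S_0$. ∎

The first lower bound does not result from conservatism of the LMI. Let $v$ be the unit vector along $(1,-\theta)$. As long as (14) holds, the unstabilizable pair $(I,\,I-vv^\top)$ is admissible for the stored data.

## VI. The Necessary Learning Time under Limited Memory

This section addresses Problem 3. A *learner with memory $m$* retains, between time steps, a list of at most $m$ exact past samples and $m$ further bits. It knows $\delta$, $S_0$, and the time. It may use unlimited computation and a random seed independent of the data. At the end of the trajectory it outputs a gain $K$.

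This class includes finite-precision recursive estimators whose state fits in $m$ bits. It also includes Algorithm 1, with $m=O(n\ln(2\kappa))$ for $\gamma=2$.

**Theorem 3.** There is an absolute constant $c_\star>0$ with the following property. Let $n_u=2(n_x-1)$, $\Gamma\ge1$, and $\kappa\ge n_x^8$, with $n_x\ge2$. Let $m$ and $k$ be positive integers such that
$$\Gamma\ln(n_xm)\le c_\star n_x,\qquad k\le c_\star n_x\min\left\{1,\ \frac{\ln\kappa}{\Gamma\ln(n_xm)}\right\}. \tag{15}$$
For every learner with memory $m$, there exist a controllable system (1), an initial dataset, and a trajectory of range at most $\kappa$ such that:

1. the trajectory consists of $k$ windows, each $\Gamma\delta$-informative for $\mathcal M_s$;
2. the learner's gain makes $\mathcal A+\mathcal BK$ Schur stable with probability at most $0.51$.

The plant in the proof has two banks of actuators, and exactly one of them acts on the first state. Each window reveals which one, but only through a sample that cannot be recognized when it arrives. Hiding a vector among nearly orthogonal ones follows the indexing argument of [21]. Pairs of plants without a common stabilizer are used for a statistical lower bound in [15].

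*Proof.* **Step 1: Parameters.** Put $\nu=n_x-1$ and
$$\rho=5\sqrt\Gamma,\quad \mu=\frac1{4\rho},\quad g=\frac{2\sqrt{\nu\Gamma}}{\mu},\quad q=(n_xm)^4,\quad \ell=\lceil4\mu^{-2}\ln(4n_xq)\rceil .$$
Then $1600\Gamma\le\ell=O(\Gamma\ln(n_xm))$. Let
$$r=\left\lfloor\min\{\ell/2,\ \tfrac14\log_2\kappa\}\right\rfloor .$$
For sufficiently small $c_\star$, (15) gives $\ell\le\nu$ and $k\le r\lfloor\nu/\ell\rfloor$.

Choose $\lfloor\nu/\ell\rfloor$ disjoint coordinate blocks of size $\ell$ in $\mathbb R^\nu$, and assign the windows to them cyclically. Each block is used at most $r$ times. Window $j$ has amplitude $a_j=2^s$, where $s$ is the number of earlier windows assigned to its block.

**Step 2: Hidden directions.** Draw indices $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,q\}$. For each window $j$, choose unit vectors $v_{j,1},\dots,v_{j,q}$ in its block, as a function of $i_1,\dots,i_{j-1}$ only. Call $v_j^\star=v_{j,i_j}$ the *marked* vector. We require each new vector to be orthogonal to $v_1^\star,\dots,v_{j-1}^\star$, and to have inner product at most $\mu$ in absolute value with every previously constructed vector.

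Such a choice exists. The orthogonality conditions leave a subspace of dimension at least $\ell/2$. By the spherical cap bound [22, Lemma 2.2], a uniform unit vector in this subspace violates any one inner-product condition with probability at most $2\exp(-\ell\mu^2/4)$. There are at most $n_xq$ conditions, so the total probability is at most $1/2$.

Define $\theta=\rho\sum_jv_j^\star/a_j$. The marked vectors are orthonormal, and the amplitudes double within each block. Hence
$$a_j\theta^\top v_j^\star=\rho,\qquad |a_j\theta^\top v_{j,i}|\le2\rho\mu=\tfrac12\ \ (i\ne i_j),\qquad \mu\|\theta\|_\infty\le\tfrac12. \tag{16}$$
In the middle estimate, marked vectors of earlier windows or other blocks contribute zero. The remaining ones contribute at most $\rho\mu(1+\frac12+\cdots)$.

**Step 3: Two plants.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^\nu$ and $u=(u^+,u^-)\in\mathbb R^\nu\times\mathbb R^\nu$. Draw a uniform sign $b$, independently of the indices, and let $(\mathcal A,\mathcal B)=(I,B_b)$, where
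$$B_+=\begin{bmatrix}\theta^\top&0\\gI&gI\end{bmatrix},\qquad B_-=\begin{bmatrix}0&\theta^\top\\gI&gI\end{bmatrix}=\begin{bmatrix}-1&\theta^\top/g\\0&I\end{bmatrix}B_+ .$$
Both matrices have full row rank, so both plants are controllable. The factorization gives $\det(-B_-K)=-\det(-B_+K)$. Every real Schur matrix $X$ satisfies $\det(I-X)>0$. Therefore
$$I+B_bK\ \text{is Schur}\quad\Longrightarrow\quad b\,\det(-B_+K)>0. \tag{17}$$

**Step 4: The trajectory.** Set $\sigma_{j,i_j}=-b$, and draw all other signs $\sigma_{j,i}$ independently and uniformly. Window $j$ consists of the following probes, in order.

- (a) For $i=1,\dots,q$, apply $a_jv_{j,i}$ to bank $\sigma_{j,i}$ only, with displacement $(0,\,ga_jv_{j,i})$.
- (b) Apply $a_jv_j^\star$ to both banks, with displacement $(\rho,\,2ga_jv_j^\star)$.
- (c) For each bank and each $i=1,\dots,\nu$, apply $\mu e_i$ to that bank only, with displacement $(0,\,g\mu e_i)$.

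By (16), and because the marked probe in (a) uses bank $-b$, every disturbance has norm at most $1/2$.

Let $d$ be the displacement in (b), and let $d'$ be that of the marked probe in (a). Then $d-2d'=\rho e_0$, where $e_0$ is the direction of $x_0$. By convexity,
$$\tfrac16dd^\top+\tfrac13d'd'^\top\succeq\tfrac{\rho^2}{18}e_0e_0^\top .$$
Give each probe in (c) the weight $1/(4\nu)$. The weights now sum to one, and the weighted sum dominates $\operatorname{diag}(\frac{25}{18}\Gamma,\,2\Gamma I)\succ\Gamma I$. The first samples of (c) span the input directions, and the displacements span the state space. Thus $H$ has full row rank, and Lemma 4 shows that every window is $\Gamma$-informative.

Let $S_0$ consist of the probes (c) and one probe with $u=0$ and $d=e_0/2$. It does not depend on any random choice. Put uniform weights on the following $n_h=3\nu+1$ samples: the $2\nu$ first samples of (c), the $\nu$ second samples for bank $+$, and the second sample of the additional probe. Their regressor matrix has absolute determinant $\mu^{2\nu}(g\mu)^\nu/2\ge\mu^{n_h}$.

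All regressors satisfy $\|h\|^2\le7g^24^{r-1}$. Since $\mu^{-2}=400\Gamma\le\nu$, (5) bounds the range by
$$7\nu\Gamma\mu^{-4}4^r\le n_x^4\sqrt\kappa\le\kappa .$$

**Step 5: Indistinguishability.** Fix the learner's seed. For $\mathbf b\in\{+,-\}^k$, generate the samples as above, but with $\sigma_{j,i_j}=-b_j$. Let $\mathbb P_{\mathbf b}$ be the law of $(K,i_1,\dots,i_k)$. Mixed sign patterns serve only for comparison and need not come from a single plant. The learner is extended arbitrarily to such sequences, within its memory bound.

Take two patterns that differ only at position $j$. Condition on all variables of the earlier windows, which have the same law under both. The memory $F$ after part (a) of window $j$ is then a function of $\sigma_j=(\sigma_{j,1},\dots,\sigma_{j,q})$. Each entry of the stored list is empty, one of the $m$ previously stored samples, or one of the $4q$ possible samples of part (a). So $F$ takes at most
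$$2^m(m+4q+1)^m\le(12q)^m$$
values.

For uniformly distributed $\sigma_j$, let $\zeta_i$ be the total variation distance between the laws of $F$ given $\sigma_{j,i}=+$ and given $\sigma_{j,i}=-$. Write $\mathrm I$ for mutual information in nats. Pinsker's inequality and independence of the signs give
$$\frac12\sum_i\zeta_i^2\le\sum_i\mathrm I(F;\sigma_{j,i})\le\mathrm I(F;\sigma_j)\le m\ln(12q).$$
The two laws of $(F,i_j)$ are therefore at distance
$$\frac1q\sum_i\zeta_i\le\sqrt{2m\ln(12q)/q}.$$

Given $(F,i_j)$, the rest of the experiment has the same law under both patterns. This is because all later samples depend on window $j$ only through $i_j$. The same bound thus holds for the two laws $\mathbb P_{\mathbf b}$.

Put $y=n_xm\ge1600$. Changing the $k\le n_x$ signs one at a time shows that the two constant patterns are at distance at most
$$k\sqrt{2m\ln(12q)/q}\le\sqrt{2\ln(12y^4)}\,/\,y<0.01 .$$
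The event $\det(-B_+K)>0$ is determined by $(K,i_1,\dots,i_k)$. By (17), the probability of stabilization is at most $\frac12+\frac12(0.01)$. Averaging over the seed, some fixed realization of the plant and trajectory has success probability at most $0.51$. ∎

**Remark 2.** Suppose that $\Gamma\ge12$, $\kappa\ge n_x^8$, and $\ln\kappa\le\Gamma\ln(n_xm)\le c_\star n_x$. By Corollary 1, Algorithm 1 succeeds once $k\Gamma$ exceeds a constant multiple of $n_x\ln\kappa$. By Theorem 3, every learner with memory $m$ can fail when $k\Gamma\le c_\star n_x\ln\kappa/\ln(n_xm)$. In this range, polynomial memory improves the worst-case trade-off of Algorithm 1 by at most a factor $O(\ln n_x)$. A batch design succeeds on the same trajectories after one window.

## VII. Conclusion

For trajectories of finite range, a number of samples that is independent of time suffices to retain any convex S-procedure design that the data keep certifying with a margin. For stabilization, we determined the order of this number for margins $\Gamma\ge2$. We also determined the trade-off between noise margin and learning time up to a logarithm of the memory and dimension. Both results hold in the parameter ranges stated above.

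For margins $1+\varepsilon$, a logarithmic gap remains between the lower bound of order $n(\ln\kappa+\varepsilon^{-2})$ and the upper bound of order $n\varepsilon^{-2}\ln(\kappa/\varepsilon)$. The lower bounds use worst-case input sequences and need not be attained under a particular feedback law. Finally, the results concern design certificates. Constraint satisfaction while a predictive controller switches between certificates must be ensured separately.

## Appendix

### A. Proof of Lemma 1

If such a $Z$ exists, its inner product with the left side of (2) is nonpositive. Since $Z\succeq0$ and $Z\ne0$, that matrix cannot be positive definite.

Conversely, suppose that $S\supseteq S_0$ is not $\eta$-informative. The left sides of (2) form a nonempty convex set that is disjoint from the open cone of positive definite matrices. Separation gives a nonzero $Z\succeq0$ whose inner product with every element of this set is nonpositive.

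Setting the multipliers to zero gives $\langle Z,M\rangle\le0$ on $\mathcal M$. Letting one multiplier tend to infinity gives $z^\top Zz\le\eta\langle Z,J\rangle$ for each $z\in S$. If $\langle Z,J\rangle=0$, then $Z$ is orthogonal to $J+\sum_{z\in S_0}zz^\top$. This matrix is positive definite because $H_0$ has full row rank, so $Z=0$, a contradiction. We may therefore normalize $\langle Z,J\rangle=1$. ∎

### B. Proof of Lemma 5

Write the Laplacian as $D-U$, where $U$ is the weighted adjacency matrix and $\operatorname{tr}D=p$. The hypothesis implies
$$U\preceq D-(1-\varepsilon)I+\mathbf 1\mathbf 1^\top/p .$$
The diagonal entries of the right side are $\alpha_i=D_{ii}-1+\varepsilon+1/p$. They are nonnegative, and their sum is $\varepsilon p+1\le2\varepsilon p$.

Put $\tau=16\varepsilon\le1$, and delete the vertices with $\alpha_i>\tau$. There are at most $p/8$ of them, and their weighted degrees sum to at most $p/8+2\varepsilon p\le p/4$. The remaining adjacency matrix $U'$ thus has entry sum at least $p/2$, and
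$$U'\preceq\tau I+\mathbf 1\mathbf 1^\top/p .$$
Consequently, at most one eigenvalue of $U'$ exceeds $\tau$, and that eigenvalue is at most $1+\tau$.

The polynomial
$$f(s)=(\tau-s)(s+\tau)^2=\tau^3+\tau^2s-\tau s^2-s^3$$
is nonnegative for $s\le\tau$ and is at least $-9$ on $[\tau,1+\tau]$. Sum $f$ over the eigenvalues of $U'$. Since $\operatorname{tr}U'=0$ and $\operatorname{tr}(U'^3)\ge0$, we obtain
$$-9\le p\tau^3-\tau\operatorname{tr}(U'^2).$$
As $p\tau^3\ge9$, it follows that $\operatorname{tr}(U'^2)\le2p\tau^2$.

If the graph has $N$ edges, then $U'$ has at most $2N$ nonzero entries. The Cauchy–Schwarz inequality gives $(p/2)^2\le2N\cdot2p\tau^2$. Hence $N\ge p/(16\tau^2)=2^{-12}p/\varepsilon^2$. ∎
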